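\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\ee}{\varepsilon}
\newcommand{\E}{\mathbf{E}}

\begin{document}
\title{Statistical Privacy of Subsampled Property Queries: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Statistical Privacy of Subsampled Property Queries}
\institute{}
\maketitle

\begin{abstract}
In the statistical privacy model an adversary knows how the entries of a
database are distributed, but not their values. Breutigam and Reischuk have
determined the exact privacy curve of a property query that is answered on a
random subsample. Their proof analyzes the quotient of two mixtures of binomial
distributions.

This paper gives a shorter proof. By symmetry, the posterior probability that
an entry has the property is an affine function of the answer. Bayes' rule then
reduces both branches of the privacy curve to one linear equation. The proof
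uses only elementary probability and covers all sampling rates and all
$\ee\ge0$. It also corrects the summation limits of the original statement, and
it evaluates each sum in terms of one binomial probability and one binomial
tail.
\end{abstract}

\section{Introduction}

Suppose a hospital draws a random sample of its records and publishes the
fraction that shows a certain disease. What does this number reveal about a
particular patient? That depends on what an adversary knows beforehand.
\emph{Differential privacy} \cite{DMNS06} grants him all other records.
\emph{Noiseless privacy} \cite{BBG11} and \emph{distributional differential
privacy} \cite{BGKS13} take his uncertainty about them into account. So does
\emph{statistical privacy}, introduced by Breutigam and Reischuk \cite{BR25}.

The main theorem of that paper \cite[Theorem~1]{BR25} concerns $n$ independent
entries, each having a given property with probability $\pi$, of which $m$ are
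sampled without replacement. For every $\ee$ it gives the least $\delta$ for
which the published fraction is $(\ee,\delta)$-statistical private. Their
Theorem~2 is the case $m=n$. Later the same authors obtained upper bounds for
subsampling with general queries \cite{BR25b}, building on \cite{BBG18}, and
for composition \cite{BR26}. These bounds do not determine the exact curve, and
we know of no proof for general $m$ other than the original one.

The original proof fixes the critical entry, computes the two resulting
distributions of the answer, and studies their quotient. Can this calculation
be avoided? It can, by conditioning on the answer instead. If $j$ sampled
entries have the property, the whole database is expected to contain
$j+(n-m)\pi$ such entries, and by symmetry each position accounts for an $n$-th
of this number. The theorem follows from this observation and Bayes' rule.

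The ingredients are not new. The symmetry argument is the textbook proof of
$\E[X_1\mid X_1+\dots+X_n]=(X_1+\dots+X_n)/n$ for i.i.d.\ variables. Reading
privacy guarantees in terms of posterior probabilities is standard, see for
example \cite{KM14}. The closest earlier technique comes from the shuffle model.
Balle, Bell, Gasc\'on and Nissim \cite{BBGN19} consider one distinguished
message among i.i.d.\ ones. They compare both hypotheses with the fully i.i.d.\
distribution and obtain the divergence as the expected positive part of a sum.
Related likelihood ratio identities appear in \cite{GDD21,S26}. For $m=n$,
identity (\ref{eq:affine}) below is the binary case of this representation.
Our contribution is to note that a posterior mean yields such an identity for
every $m$ at once, and that the theorem of \cite{BR25} can be read off from it.
None of the cited results is used in the proofs.

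Sections~\ref{sec:db} and~\ref{sec:priv} recall the model.
Section~\ref{sec:samp} contains the complete proof, and the rest of
Section~\ref{sec:mech} draws two consequences. Section~\ref{sec:comp} compares
proof and statement with the original ones.

\section{Databases and Queries}\label{sec:db}

We work in the setting of \cite{BR25}.

\begin{definition}[Database, Property Query]
A \textbf{database} is a sequence of independent random entries
$I_1,\dots,I_n$ with values in a set $W$. A \textbf{property query} $F$ is
given by a set $W_F\subseteq W$, and entries in $W_F$ are called
\textbf{positive}. Let $X_i$ be the indicator of $I_i\in W_F$.
\end{definition}

Throughout, every entry is positive with the same probability $\pi$, where
$0<\pi<1$. Apart from this the entries may have different distributions.

\begin{definition}[Subsampling]
Let $1\le m\le n$. \textbf{Subsampling with rate} $\lambda=m/n$ draws a uniform
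$m$-element set $T\subseteq[1\ldots n]$ independently of the database and
answers $K/m$, where $K=\sum_{i\in T}X_i$.
\end{definition}

We identify the answer with $K$. For $j\in[0\ldots m]$ write
\begin{gather*}
 b(j):=\binom mj\,\pi^j(1-\pi)^{m-j},\\
 P_+(j):=\Pr[K=j\mid X_i=1],\qquad P_-(j):=\Pr[K=j\mid X_i=0].
\end{gather*}
Relabelling the positions changes neither $K$ nor the joint distribution of
$X_1,\dots,X_n$ and $T$. Hence the distribution of the pair $(X_i,K)$ is the
same for all $i$. This is the \emph{symmetry} used below. In particular, $P_+$
and $P_-$ do not depend on $i$.

\section{Privacy}\label{sec:priv}

\begin{definition}[Statistical Privacy \cite{BR25}]
Let $\ee\ge0$. The answer $K$ is \textbf{$(\ee,\delta)$-statistical private} if
\[
 \Pr[K\in S\mid I_i=\alpha]\ \le\ e^\ee\,\Pr[K\in S\mid I_i=\beta]+\delta
\]
for all positions $i$, all $\alpha,\beta$ in the support of $I_i$, and all sets
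$S$. Here conditioning means that $I_i$ is fixed while the other entries keep
their distributions. The \textbf{privacy curve} $\delta(\ee)$ is the least such
$\delta$.
\end{definition}

Fixing $I_i=\alpha$ gives $K$ the distribution $P_+$ if $\alpha\in W_F$, and
$P_-$ otherwise. Both cases occur since $0<\pi<1$. If $\alpha$ and $\beta$ fall
into the same case, the inequality holds with $\delta=0$. If not, the worst set
$S$ consists of those $j$ at which the first probability exceeds $e^\ee$ times
the second. Thus $\delta(\ee)=\max\{\delta_+(\ee),\delta_-(\ee)\}$, where
\begin{equation}\label{eq:def}
 \delta_\pm(\ee):=\sum_{j=0}^m\max\{0,\ P_\pm(j)-e^\ee P_\mp(j)\}.
\end{equation}
These are the two one-sided curves of \cite[(3) and (4)]{BR25}.

\section{Mechanisms}\label{sec:mech}

\subsection{Subsampling}\label{sec:samp}

\begin{lemma}\label{lem:bayes}
For all $j\in[0\ldots m]$,
\[
 P_+(j)=b(j)\left(1+\frac{j-m\pi}{n\pi}\right),\qquad
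 P_-(j)=b(j)\left(1-\frac{j-m\pi}{n(1-\pi)}\right).
\]
\end{lemma}

\begin{proof}
Whichever set $T$ is drawn, $K$ has distribution $b$ and is independent of the
$n-m$ entries outside $T$. Hence
$\E[X_1+\dots+X_n\mid K=j]=j+(n-m)\pi$. By symmetry the $n$ summands contribute
equally, so
\[
 \Pr[X_i=1\mid K=j]\ =\ \pi+\frac{j-m\pi}{n}\,.
\]
By Bayes' rule, $P_+(j)$ is this probability times $b(j)/\pi$, and $P_-(j)$ is
its complement times $b(j)/(1-\pi)$.
\qed
\end{proof}

Subtracting, we get for every real $x$
\begin{equation}\label{eq:affine}
 P_+(j)-e^xP_-(j)\ =\ b(j)\,\bigl(c(x)\,(j-m\pi)-(e^x-1)\bigr),
\end{equation}
where $c(x):=\frac1n\bigl(\frac1\pi+\frac{e^x}{1-\pi}\bigr)>0$. This has the
sign of $j-t(x)$, where
\[
 t(x)\ :=\ m\pi+\frac{e^x-1}{c(x)}
 \ =\ \left(\lambda+\frac{e^x-1}{1+e^x\frac{\pi}{1-\pi}}\right)n\pi .
\]
Taking $x=\ee$ identifies the terms that contribute to $\delta_+$ in
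(\ref{eq:def}). Taking $x=-\ee$ does the same for $\delta_-$, because
$P_--e^\ee P_+=-e^\ee(P_+-e^{-\ee}P_-)$. Therefore, with $j$ ranging over
$[0\ldots m]$,
\begin{equation}\label{eq:curve}
\begin{aligned}
 \delta_+(\ee)&=\sum_{j\ge t(\ee)}\bigl(P_+(j)-e^\ee P_-(j)\bigr),\\
 \delta_-(\ee)&=\sum_{j\le t(-\ee)}\bigl(P_-(j)-e^\ee P_+(j)\bigr).
\end{aligned}
\end{equation}

This determines the curve. To write it in the notation of \cite{BR25}, factor
$b(j)=w_j\,u_j$ with
\[
 w_j:=\pi^{j-1}(1-\pi)^{m-j-1}\binom{m-1}{j},\qquad
 u_j:=\frac{m\pi(1-\pi)}{m-j}\,.
\]
This uses $\binom{m-1}{j}/(m-j)=\binom mj/m$. For $j=m$ products are to be
expanded first, and this equation defines the quotient on its left. The two
brackets in Lemma~\ref{lem:bayes} equal $\frac{j}{n\pi}+1-\lambda$ and
$\frac{m-j}{n(1-\pi)}+1-\lambda$, so
\[
 P_+(j)=w_j\Bigl(\lambda\,\frac{j(1-\pi)}{m-j}+(1-\lambda)u_j\Bigr),\qquad
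 P_-(j)=w_j\bigl(\lambda\pi+(1-\lambda)u_j\bigr).
\]
With these expressions (\ref{eq:curve}) is the main theorem.

\begin{theorem}[{\cite[Theorem 1]{BR25}}, with corrected summation limits]
\label{thm:main}
Let $1\le m\le n$, $0<\pi<1$ and $\ee\ge0$. A property query answered by
subsampling with rate $\lambda=m/n$ has the privacy curve
$\delta(\ee)=\max\{\delta_+(\ee),\delta_-(\ee)\}$ with
\begin{align*}
 \delta_+(\ee)&=\sum_{j=\lceil j_+^\star\rceil}^{m}
   \pi^{j-1}(1-\pi)^{m-j-1}\binom{m-1}{j}\\
 &\qquad\cdot\left(\lambda\Bigl(\frac{j(1-\pi)}{m-j}-e^\ee\pi\Bigr)
   +(1-\lambda)(1-e^\ee)\,\frac{m\pi(1-\pi)}{m-j}\right),\\[1ex]
 \delta_-(\ee)&=\sum_{j=0}^{\lfloor j_-^\star\rfloor}
   \pi^{j-1}(1-\pi)^{m-j-1}\binom{m-1}{j}\\
 &\qquad\cdot\left(\lambda\Bigl(\pi-e^\ee\,\frac{j(1-\pi)}{m-j}\Bigr)
   +(1-\lambda)(1-e^\ee)\,\frac{m\pi(1-\pi)}{m-j}\right),\\[1ex]
 j_\pm^\star&=t(\pm\ee)
  =\left(\lambda+\frac{e^{\pm\ee}-1}{1+e^{\pm\ee}\frac{\pi}{1-\pi}}\right)n\pi ,
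\end{align*}
where an empty sum is $0$.
\end{theorem}

\subsection{Pure Statistical Privacy}

For $m=n$ the sample is the whole database and the query is answered exactly.
Setting $\lambda=1$ in Theorem~\ref{thm:main} gives the second theorem of
\cite{BR25}. The assumption $\ee\le\ln2$ made there is not needed.

\begin{theorem}[{\cite[Theorem 2]{BR25}}, with corrected summation limit]
For every $\ee\ge0$ the exact answer to a property query has the privacy curve
$\max\{\delta_+(\ee),\delta_-(\ee)\}$ with
\begin{align*}
 \delta_+(\ee)&=\sum_{j=\lceil j_+^\star\rceil}^{n}
   \pi^{j-1}(1-\pi)^{n-j-1}\binom{n-1}{j}
   \Bigl(\frac{j(1-\pi)}{n-j}-e^\ee\pi\Bigr),\\
 \delta_-(\ee)&=\sum_{j=0}^{\lfloor j_-^\star\rfloor}
   \pi^{j-1}(1-\pi)^{n-j-1}\binom{n-1}{j}
   \Bigl(\pi-e^\ee\,\frac{j(1-\pi)}{n-j}\Bigr),
\end{align*}
where $j_\pm^\star$ are the thresholds of Theorem~\ref{thm:main} for
$\lambda=1$.
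\end{theorem}

\subsection{Evaluating the Sums}

The following is not part of the proof above. It shows that in the form
(\ref{eq:affine}) the lengthy sums reduce to standard binomial quantities. Put
$b(j):=0$ for integers outside $[0\ldots m]$.

\begin{corollary}
Let $k=\lceil j_+^\star\rceil$ and $l=\lfloor j_-^\star\rfloor$. With $K$
binomially distributed with parameters $m$ and $\pi$,
\begin{align*}
 \delta_+(\ee)&=\Bigl(e^\ee+\frac{1-\pi}{\pi}\Bigr)\,\frac kn\ b(k)
   -(e^\ee-1)\Pr[K\ge k],\\
 \delta_-(\ee)&=\Bigl(e^\ee+\frac{\pi}{1-\pi}\Bigr)\,\frac{m-l}{n}\ b(l)
   -(e^\ee-1)\Pr[K\le l].
\end{align*}
\end{corollary}

\begin{proof}
We use de Moivre's summation, see \cite{DZ91}. The function
$g(j):=j(1-\pi)\,b(j)$ satisfies $g(j+1)=(m-j)\pi\,b(j)$ for all integers $j$.
Hence $(j-m\pi)\,b(j)=g(j)-g(j+1)$. These terms add up to $g(k)$ over $j\ge k$,
and to $-g(l+1)$ over $j\le l$. Now (\ref{eq:affine}) and (\ref{eq:curve}) give
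\begin{align*}
 \delta_+(\ee)&=c(\ee)\,g(k)-(e^\ee-1)\Pr[K\ge k],\\
 \delta_-(\ee)&=e^\ee c(-\ee)\,g(l+1)-(e^\ee-1)\Pr[K\le l].
\end{align*}
Inserting $c$ and $g$ yields the claim.
\qed
\end{proof}

\section{Likelihood Ratios versus Posterior Probabilities}\label{sec:comp}

The proof in \cite[Section 4.1]{BR25} takes the following steps.
\begin{enumerate}
\item It distinguishes whether the critical entry is sampled and writes $P_+$
      and $P_-$ as mixtures of binomial distributions.
\item It cancels their quotient to a rational function $Q_+(j)$ and observes
      that this function is monotone.
\item It substitutes $j=(1+\gamma)\pi m$, simplifies again, and solves
      $Q_+=e^\ee$ for $\gamma$.
\item It repeats this calculation for $1/Q_+$ with $j=(1-\gamma)\pi m$.
\item It converts the quotients back into differences of probabilities.
\end{enumerate}
In Section~\ref{sec:samp} one conditional expectation replaces the first step,
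and the other four become the sign of the affine factor in (\ref{eq:affine}).
There is no case distinction, and binomial coefficients are manipulated only to
reproduce the original notation. The proof also explains the thresholds. Since
\[
 \pi+\frac{t(x)-m\pi}{n}\ =\ \frac{e^x\pi}{1-\pi+e^x\pi}\,,
\]
$j_\pm^\star$ are the points where the posterior odds of being positive reach
$e^{\pm\ee}$ times the prior odds.

The summands in Theorem~\ref{thm:main} are those of \cite{BR25}. The limits
differ from the printed ones in three places.
\begin{itemize}
\item The printed $j_+^\star$ has the form
      $\min\{\lambda,\lambda+\cdots\}\,n\pi$, which always equals $m\pi$. The
      derivation preceding it has $\min\{m,t(\ee)\}$.
\item In both theorems the printed sum for $\delta_-$ ends at
      $\lceil j_-^\star\rceil$. The derivation has $\lfloor j_-^\star\rfloor$.
\item The derivation truncates the thresholds to $[0,m]$. If a threshold lies
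      outside this interval, truncation leaves one negative term in a sum that
      should be empty.
\end{itemize}
The first two are misprints, and the third matters only when the branch in
question is $0$. A small example shows that the statement has to be corrected.
For $n=4$, $m=2$ and $\pi=1/2$ one has $P_+=(\frac18,\frac12,\frac38)$ and
$P_-=(\frac38,\frac12,\frac18)$. For $e^\ee=2$ both branches equal $\frac18$,
whereas the printed limits give $-\frac38$ for each. For $e^\ee=4$ both equal
$0$, whereas the truncated thresholds give $-\frac18$.

\section{Conclusion}

The exact privacy curve of a subsampled property query follows from a single
fact: each positive entry in the sample beyond the expected number raises the
adversary's posterior probability by $1/n$. The argument needs that all
positions play the same role and that the sampled entries are independent of
each other and of the rest. The first condition fails if the entries are
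positive with different probabilities, and the second fails for sampling with
replacement. It would be interesting to find equally short descriptions of the
exact curve in these two cases.

\end{document}
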